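# Cascades and Mixing Times: A $T^{2/5}$ Term in the Minimax Regret of Incentivizing Agents with Dynamic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When a platform tries a new incentive on one user, other users may have to be re-matched, and each of them needs time to adjust. We determine the joint price of these two effects in the capacitated matching model of Fiez, Sekar, Zheng and Ratliff (2018). With $m$ agents, $O(m)$ available edges, mixing time $C$ and steady-state variance $\sigma^2$, the minimax regret over $T$ iterations is, up to logarithmic factors,
$$m\cdot\min\Big\{T,\ C+\sigma\sqrt T+\min\{(\sigma CT)^{2/5},\,mC\}\Big\}.$$
The last term arises only when both effects are present, and it can exceed $C+\sigma\sqrt T$ by a factor of order $m$. For denser markets, the analogous formula is tight outside an explicit window of horizons, and tight within a factor $m^{2/15}$ inside it. The lower bound uses two-state agents and holds for every policy, even against the greedy benchmark.

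## 1 INTRODUCTION

Bandit algorithms are a standard tool for learning which incentive suits which user. Fiez et al. (2018a) drew attention to two complications. Incentives are scarce, so one assignment restricts the others. Users also have hidden states that respond to what they are offered, so an incentive shows its long-run value only after repeated use.

Their algorithm, MG-EUCB, plays greedy matchings over epochs of growing length and has logarithmic regret on each fixed instance. Its analysis confronts two obstacles, which they call *cascading sub-optimality* and *correlated convergence*. They give no lower bound, which leaves open whether either obstacle has an unavoidable cost.

A natural guess is that an ideal designer pays the usual statistical price, plus one mixing time for each edge that it tries. The guess is right if agents do not compete for resources, and it is right if they mix in constant time. We show that it fails in general, and we identify the missing term.

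### 1.1 CONTRIBUTIONS AND ORGANIZATION

Our question is *how small the worst-case regret can be at a given horizon, over all policies and all choices of epochs*. Section 2 sets up the problem and states the answer (Theorem 1).

Section 3 builds a market in which the greedy matching is optimal, but trying a new edge without loss requires re-matching many agents. Section 4 turns this market into a lower bound. Section 5 gives an algorithm that attains the rate. It decides, for each group of edges, whether to pay for a cascade or to displace a few agents temporarily. We also show that MG-EUCB can lose $\Omega(T^{3/4})$ on a market with two agents. Full proofs are in Appendix B.

### 1.2 BACKGROUND AND RELATED WORK

The model and the greedy benchmark are due to Fiez et al. (2018a). When one arm is played at a time, Fiez et al. (2018b) prove a gap-independent bound, and Hira et al. (2026) obtain $O(\sqrt{T\log T})$ regret with unobserved states, given a bound on the bias functions. Cascades do not arise in those settings. For i.i.d. rewards, combinatorial semi-bandits with $d$ items and actions of size $m$ have minimax regret $\tilde\Theta(\sqrt{mdT})$ (Kveton et al., 2015). This corresponds to the square-root term in our rate.

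Slow mixing acts like a switching cost. Ordinary stochastic bandits need very few switches (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019). Adversarial combinatorial bandits with switching costs have regret of order $T^{2/3}$ (Dong and Tan, 2024), and that lower bound relies on drifting losses. Our environments have fixed parameters. We know of no earlier $T^{2/5}$ term in these models.

Several of our tools are standard: change of measure (Auer et al., 2002), lower bounds through costly observations (Cesa-Bianchi et al., 2006), phased elimination (Auer and Ortner, 2010), the harmonic analysis of greedy covering (Chvátal, 1979), exchange arguments for extendible systems (Mestre, 2006), and the median trick (Jerrum et al., 1986). The new ingredients are the market of Section 3 and the rule for choosing between two kinds of exploration.

## 2 PRELIMINARIES

A *market* has $m\ge2$ agents and $m$ incentives. The agent–incentive pairs, or *edges*, are partitioned into classes with integer capacities. A matching is *feasible* if it respects all capacities, and an edge is *available* if its class has positive capacity. We consider markets with at most $d$ available edges, where $m\le d\le m^2$. Thus $d=m^2$ imposes no restriction. For a horizon of $T$ iterations, put
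$$K=d/m,\qquad s=T/K,\qquad \ell=\log_2 m.$$

An *environment* gives each agent a finite hidden state space and an initial state. It gives each edge $e$ an irreducible aperiodic kernel $P_e$ and state-dependent reward distributions on $[0,1]$. In iteration $t$ the designer plays a feasible matching $M_t$. Each matched agent produces a reward and moves according to the kernel of its edge. These draws are independent given the states and the matching. Unmatched agents produce nothing and keep their states. Let $\mu_e$ be the stationary mean reward of $e$, and let $\mu(M)=\sum_{e\in M}\mu_e$.

We assume that every available edge satisfies two conditions, where $C$ is a positive integer.

* **(A1) Mixing time.** Any two rows of $P_e^C$ are within total variation distance $1/2$.
* **(A2) Variance.** From stationarity, the sum of $\tau$ consecutive rewards of $e$ has variance at most $\sigma^2\tau$, for all $\tau$.

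By (A1), the distance to stationarity after $t$ steps is at most $2^{-\lfloor t/C\rfloor}$. The stationary covariance at lag $t\ge1$ is therefore at most $\frac12 2^{-\lfloor t/C\rfloor}$, so (A2) always holds with $\sigma^2=2C$. We take $1\le\sigma^2\le2C$. An agent who adapts slowly but then behaves steadily has $\sigma=1$ and large $C$.

### 2.1 MINIMAX REGRET

The greedy matching $G^*$ is obtained by scanning the edges in decreasing order of $\mu_e$ and adding each one that preserves feasibility.

**Definition 1.** The regret of a policy is $T\mu(G^*)$ minus its expected total reward. The minimax regret $R^*$ is the maximum over markets of the infimum over policies of the supremum over environments satisfying (A1) and (A2). The policy knows the market, $C$, $\sigma$ and $T$.

Fiez et al. divide the reward of each epoch by its length. We count every iteration equally, so that time spent waiting is charged and different epoch schedules can be compared. For epochs of constant length $\tau$, the two notions differ by exactly the factor $\tau$. Our lower bounds let the policy see each reward immediately. Our algorithm needs only epoch averages.

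**Theorem 1.** *Let*
$$\Lambda=C+\sigma\sqrt s+\min\{(\sigma Cs)^{2/5},\,mC\},\qquad \Phi=d\min\{s,\Lambda\}.$$

1. *Always, $R^*=O(\Phi\log^4(2mT))$.*
2. *Outside the window $C^{3/2}<\sigma s<K^{5/4}C^{3/2}$, we have $R^*=\Omega(\Phi/\ell^5)$.*
3. *Inside the window, $R^*=\Omega(\Phi/(K^{2/15}\ell^5))$.*

*All constants are absolute. In particular, if $d=O(m)$, then $R^*=\tilde\Theta(\Phi)$ for all $C,\sigma,T$.*

We call the third summand of $\Lambda$ the *cascade term*. Three cases show its role.

* For $\sigma=1$, $C=m^5$ and $s=C^2$, the first two summands contribute $\Theta(dC)$. Yet $R^*=\tilde\Theta(mdC)$, for every $d$.
* The cascade term is at most $\sigma\sqrt s+C^2/\sigma^2$, so it is absorbed when $\sigma^2$ is of order $C$. With Proposition 1 below, this shows that under (A1) alone the rate is $\tilde\Theta(\min\{mT,\sqrt{mdCT}\})$, with no exceptional window.
* If agents share no incentives or classes, running our algorithm separately for each agent gives regret $\tilde O(d(C+\sigma\sqrt s))$.

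### 2.2 TECHNICAL CHALLENGES

The following heuristic explains the exponent. The proofs do not rely on it.

**Example 1 (Two ways to try an edge).** Estimating an edge within $\Delta$ takes about $N=\sigma^2/\Delta^2$ plays. The designer can *insert* the edge and leave the displaced agents idle, at a cost of about $N$. Alternatively, it can follow a *cascade* that re-matches $b$ agents with no steady-state loss, at a cost of about $bC$.

A market has room for $m/b$ such cascades. If each hides an improvement of $\Delta$, then not exploring costs $m\Delta T/b$, which is $\Delta s/b$ per edge. The three costs agree when $N=bC=\Delta s/b$, that is, when $N=(\sigma Cs)^{2/5}$.

There are two difficulties in making this precise. For the lower bound, one cascade must not prepare many edges for exploration, although each edge touches only three constraints. For the upper bound, the designer must find the right scale $b$ in a market with no given structure.

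## 3 AN OFFLINE MARKET WITH LONG CASCADES

### 3.1 CONSTRUCTION

A *resource* is an agent, an incentive, or a class of capacity one. We describe edges by the resources that they share. All unspecified resources are private, and all unlisted pairs are unavailable.

A *switch* is an agent $z$ with two edges, $z^0$ and $z^1$. When it is matched, its *position* is the superscript of its edge. A *chain* is a sequence of switches in which the 1-edge of each shares an incentive with the 0-edge of the next. Along a fully matched chain, positions are nondecreasing.

Let $b=2^h$. A *gadget* has $b$ distinguished resources, called *ports* and indexed by $p\in\{0,1\}^h$. Its ports are all agents, all incentives, or all classes. It has the following parts.

1. Each port $p$ has a *closing edge* $c_p$, which uses $p$, and an *opening edge* $o_p$. These two edges share an incentive if $p$ is an agent, and share an agent otherwise.
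2. Each port $p$ has a chain $y_{p,1},\dots,y_{p,h}$. The edges $o_p$ and $y_{p,1}^0$ share a class.
3. Each $j\le h$ has a chain $z_{j,1},\dots,z_{j,b}$, called *register $j$*.
4. A class $\xi_{j,1}$ contains $z_{j,1}^0$ and all $y_{p,j}^1$ with $p_j=1$. A class $\xi_{j,0}$ contains $z_{j,b}^1$ and all $y_{p,j}^1$ with $p_j=0$.

Opening a port thus writes its name into the registers, with each bit repeated $b$ times.

Now assume
$$10^4\ell^2\le b\le m/(36\ell),\tag{1}$$
and take $k=\lfloor m/(36b\ell)\rfloor$ gadgets of each of the three kinds. There are $q=kb$ ports of each kind. We add a set $\mathcal E$ of *candidate* edges, each of which uses one port of each kind. Put $\bar n=q^2d/m^2$. Since $m/(72\ell)\le q\le m/(36\ell)$,
$$\frac d{(72\ell)^2}\le\bar n\le\frac d4,\qquad \frac{bK}{72\ell}\le\frac{\bar n}k\le bK.\tag{2}$$

**Lemma 1.** *The candidates can be chosen with distinct agent–incentive pairs so that:*

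*(a) each gadget meets between $\bar n/(2k)$ and $2\bar n/k$ candidates;*

*(b) any set of at most $4k$ ports contains all three ports of at most $\Gamma=18\bar n/b^3+5k\ell$ candidates.*

*Moreover, $\Gamma\le\bar n/16$.*

The proof, in Appendix B.1, chooses the candidates at random. Part (b) is what stops a few cascades from preparing many candidates.

The gadgets have at most $18kbh\le m/2$ edges in total, and every agent and incentive that we have introduced lies on one of them. There are at most $2\bar n\le d/2$ candidates. No two edges have the same agent and the same incentive. After padding with unused agents and incentives, we have a market of the required size.

### 3.2 PROPERTIES OF THE MARKET

Two candidates *conflict* if they meet a common gadget. For a conflict-free set $S\subseteq\mathcal E$ and $0<\Delta\le1/4$, assign these weights.

| edge | in $S$ | closing | in $\mathcal E\setminus S$ | opening | of a switch |
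|---|---|---|---|---|---|
| $\mu_e$ | $\frac12+\Delta$ | $\frac12$ | $\frac12-\Delta$ | $\frac13$ | $\frac14$ |

Break ties among switch edges by scanning the $y$-chains before the registers, each chain in order, and the 0-edge of each switch before its 1-edge.

**Lemma 2.** *Fix a feasible matching $M$ and a gadget with $u$ unmatched switches.*

*(a) If $u=0$ and $o_p\in M$, then every switch of register $j$ has position $p_j$, for each $j$.*

*(b) At most $u+2$ opening edges of the gadget lie in $M$.*

**Lemma 3.** *Let $Z(M)$ count the ports $p$ that are used by a candidate of $M$ while $o_p\notin M$. Every feasible $M$ satisfies*
$$\mu(G^*)-\mu(M)\ge\tfrac13Z(M)+\tfrac14\#\{\text{unmatched switches}\}+\Delta|S\setminus M|.$$

In particular, greedy is optimal here, so a policy cannot offset its losses by finding a better matching. Both lemmas are proved in Appendix B.2. The second follows from a charging argument.

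## 4 ONLINE MATCHING—LOWER BOUND

### 4.1 DYNAMICS AND REGRET DECOMPOSITION

Every agent has states $\{0,1\}$ and starts in state 0. When edge $e$ is played, the state is redrawn from $\mathrm{Bernoulli}(\phi_e)$ with probability $\rho_e\ge1/C$, and is otherwise kept. In the market of Section 3 we use two behaviors.

* A switch has $\rho_e=1/C$, and $\phi_e$ is the position played. It is *settled* if it is matched and its state equals its position. A settled switch pays a $\mathrm{Bernoulli}(1/4)$ reward, and an unsettled switch pays zero.
* Every other agent is *noisy*. It has $\rho_e=\rho:=\min\{1,2/\sigma^2\}$ and $\phi_e=\mu_e$, and its reward is its current state.

Chains with $\phi_e\in\{0,1\}$ are not irreducible, and our weights have ties. Appendix B.3 removes both defects by an arbitrarily small perturbation and verifies (A1) and (A2).

The next lemma says that a policy must either test many bad candidates or neglect good ones. It applies to any set of $n$ candidates with a symmetric conflict relation and one environment for each conflict-free set $S$. Let $T_e$ count the plays of $e$. For $N>0$, put
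$$X=\#\{\text{candidates }e\notin S:T_e>N\},\qquad Y=\#\{e\in S:T_e\le N\}.$$

**Lemma 4.** *Suppose each candidate conflicts with at most $D$ candidates, itself included. Suppose also that whenever $e\notin S$ and $S\cup\{e\}$ is conflict-free,*
$$\Pr\nolimits_S[T_e>N]+\Pr\nolimits_{S\cup\{e\}}[T_e\le N]\ge\tfrac12.\tag{3}$$
*Then some $S$ satisfies $\mathbb E_SX+2D\,\mathbb E_SY\ge n/4$.*

*Condition (3) holds for every policy if the candidates belong to noisy agents, $S$ affects only their weights $\frac12\pm\Delta$, $N\ge\sigma^2/4$, and $\Delta=\sigma/(8\sqrt N)$.*

Applied to a market without gadgets, the lemma gives the two familiar terms.

**Proposition 1.** $R^*=\Omega\big(d\min\{s,\,C+\sigma\sqrt s\}\big)$.

The proofs of both statements are in Appendix B.4.

### 4.2 THE COST OF CASCADES

**Theorem 2.** *Let $b$ be a power of two satisfying (1), and let $\sigma^2/4\le N\le T/2$. Then*
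$$R^*=\Omega\left(\frac d{\ell^2}\min\left\{\frac{bC}{\ell},\ \frac{b^3C}K,\ N,\ \frac{\sigma s}{b\sqrt N}\right\}\right).$$

*Proof (sketch).* Playing a candidate costs a constant unless the hidden register states spell the names of its three ports. Changing a name takes $b$ state changes, which cost about $bC$. By Lemma 1(b), each name change prepares only $\Gamma/k$ candidates on average. Testing many candidates is therefore expensive by either route, and Lemma 4 charges the policy for not testing them. ∎

The full proof is in Appendix B.5. Appendix B.6 chooses $b$ and $N$ to obtain parts 2 and 3 of Theorem 1.

## 5 ONLINE MATCHING—BANDIT ALGORITHM

### 5.1 REGRET DECOMPOSITION

Let $M^*$ be an optimal feasible matching. We compete with $M^*$, which is at least as demanding as competing with $G^*$.

**Proposition 2.** *With $M_0=\emptyset$, the regret of any policy against $M^*$ is at most*
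$$\mathbb E\sum_{t=1}^T\Big(\mu(M^*)-\mu(M_t)+4C\,|M_t\setminus M_{t-1}|\Big).$$

We use only one property of the constraints. Given feasible matchings $B$ and $M$, add the edges of $B$ to $M$ one at a time. Each addition violates at most three constraints. Since $B$ is feasible, each violation can be repaired by deleting one edge outside $B$. The result, the *insertion of $B$ into $M$*, is feasible, contains $B$, and omits at most $3|B|$ edges of $M$.

### 5.2 INSERT-OR-CASCADE ALGORITHM AND ANALYSIS

Let $H=\sum_{i\le m}1/i$, and let $L$ be the least odd integer that is at least $4\log_2(2mT)$. The algorithm stops as soon as $T$ iterations have elapsed.

**Algorithm 1 (Insert-or-Cascade).** Let $\mathcal F$ be the set of all feasible matchings, and let $\varepsilon=m$. While $\varepsilon>m\Lambda/s$, run the following phase.

1. *Cover.* Fix $M^0\in\mathcal F$. For $j=1,2,\dots$, choose $M^j\in\mathcal F$ with the most edges outside $B_1\cup\dots\cup B_{j-1}$, and let $B_j$ be the set of those edges. Stop when all members of $\mathcal F$ are covered. Put $k_j=|B_j|$ and $\delta_j=\varepsilon/(8Hk_j)$.
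2. *Explore.* For each $j$ with $\delta_j\ge1$, set $\hat\mu_e=0$ on $B_j$. For every other $j$:
   * If $mC/k_j\le\sigma^2k_j^2/\varepsilon^2$, let $W_j=M^j$ (a *cascade*). Otherwise let $W_j$ be the insertion of $B_j$ into $M^0$.
   * Repeat $L$ times: play $W_j$ for a waiting epoch of length $4C$, and then for a measuring epoch of length $\lceil16\sigma^2/\delta_j^2\rceil$.
   * For $e\in B_j$, let $\hat\mu_e$ be the median of its $L$ measured averages.
3. *Eliminate.* Delete every $M$ with $\hat\mu(M)<\max_{\mathcal F}\hat\mu-\varepsilon/4$. Halve $\varepsilon$.

After the last phase, play one fixed member of $\mathcal F$.

**Theorem 3.** *With $m\ge1$ agents, any number of incentives, and at most $d$ available edges, where $d\ge m$, Algorithm 1 has regret $O(\Phi\log^4(2mT))$ against $M^*$.*

*Proof (sketch).* The greedy cover finds the scale in Example 1. If an edge falls in a block of size $k$, then no surviving matching has more than $k$ edges covered that late, so accuracy about $\varepsilon/k$ suffices for it. Per edge, insertion then costs about $\sigma^2k^2/\varepsilon^2$ and a cascade costs about $mC/k$. The smaller of these is at most $(\sigma mC/\varepsilon)^{2/3}$. Balancing it against $\varepsilon T/d$ gives the cascade term. ∎

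Appendix B.7 proves Proposition 2 and Theorem 3, and hence part 1 of Theorem 1.

**Revisiting MG-EUCB.** For fixed $m$ and $C$, the optimal regret is $\tilde\Theta(\sqrt T)$. MG-EUCB does not attain it. Its $j$-th epoch has length $\tau_0+\zeta j$ with $\zeta\ge1$. Its confidence radius at epoch $t$, after $j$ selections of an edge, is $Q(j)/j+\sqrt{(6\log t+4\log m)/j}$, where $Q(j)/j$ is nonincreasing.

Run it for $n\ge4$ epochs, lasting $T$ iterations, on two single-state agents and two incentives. Use no binding capacities and the same $Q$ for all edges. Give the edges of one perfect matching deterministic reward $\frac12+\frac1{2\sqrt n}$, and the edges of the other reward $\frac12$.

Suppose the worse matching is selected at most $n/4$ times. At the last selection of the better one, the radii differ by at least $\sqrt{4/n}-\sqrt{2/n}>1/(2\sqrt n)$, so the worse one would have been chosen. This contradiction shows that the worse matching occupies more than $n/4$ epochs, and hence at least $T/16$ iterations. Since $n\le\sqrt{2T}$, the regret is $\Omega(T/\sqrt n)=\Omega(T^{3/4})$.

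## 6 Conclusion

Cascades and slow mixing together impose a cost that neither imposes alone. We determined the resulting minimax regret up to logarithms at every horizon in sparse markets, and outside one window in denser markets. Inside that window a gap of at most $K^{2/15}$ remains. Algorithm 1 also searches over matchings and needs $C$ and $\sigma$. It certifies that the lower bound is tight, but it is not a computationally efficient replacement for MG-EUCB.

## A NOTATIONAL TABLE

| notation | meaning |
|---|---|
| $m,\ d,\ T$ | agents, bound on available edges, iterations |
| $K,\ s,\ \ell$ | $d/m$, $T/K$, $\log_2m$ |
| $C,\ \sigma^2$ | mixing time, steady-state variance |
| $b,\ k$ | ports per gadget, gadgets of each kind |
| $\mathcal E,\ S$ | candidates, good candidates |
| $X,\ Y$ | bad candidates tested, good candidates neglected |

## B PROOFS

### B.1 PROOF OF LEMMA 1

Include each pair of an agent port and an incentive port independently with probability $d/m^2$, and give it a uniformly random class port. We use three Chernoff bounds for a binomial variable with mean $\nu$. It is at most $\nu/2$ with probability at most $e^{-\nu/8}$. It is at least $2\nu$ with probability at most $e^{-\nu/3}$. For $t\ge6\nu$, it is at least $t$ with probability at most $2^{-t}$.

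The number of candidates meeting a given gadget is binomial with mean $\bar n/k$, which is at least $10^4\ell/72$ by (1) and (2). So (a) fails with probability at most $6ke^{-17\ell}<1/2$.

The number of candidates inside a given set of $4k$ ports is binomial with mean at most
$$\Big(\frac{4k}3\Big)^3\frac d{m^2q}\le\frac{3\bar n}{b^3}.$$
It reaches $\Gamma$ with probability at most $2^{-\Gamma}\le m^{-5k}$. There are at most $m^{4k}$ such sets, so (b) fails with probability at most $1/2$. Hence some choice satisfies both (a) and (b).

Finally, $\Gamma/\bar n\le18/b^3+360/10^4\le1/16$. ∎

### B.2 PROOFS OF LEMMAS 2 AND 3

*Lemma 2.* For (a), the edge $o_p$ blocks $y_{p,1}^0$, so the whole chain of $p$ has position 1. If $p_j=1$, this fills $\xi_{j,1}$ and forces $z_{j,1}$ to position 1. If $p_j=0$, it fills $\xi_{j,0}$ and forces $z_{j,b}$ to position 0. In both cases monotonicity determines the whole register.

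For (b), each $o_p\in M$ either leaves $y_{p,1}$ unmatched or has $y_{p,1}^1\in M$. Edges of the latter kind lie in $\xi_{1,0}\cup\xi_{1,1}$, so there are at most two. ∎

*Lemma 3.* Greedy first takes $S$, and then the closing edges of all ports unused by $S$. Every port is now occupied, so all other candidates are blocked. Next it takes $o_p$ for exactly the ports used by $S$. There is at most one such port per gadget.

The chain of each closed port is then matched in position 0, and the chain of each open port in position 1. For each $j$ in each gadget, this fills at most one of $\xi_{j,0}$ and $\xi_{j,1}$. If $\xi_{j,1}$ is full, register $j$ is matched in position 1, which is possible because $\xi_{j,0}$ is empty. Otherwise it is matched in position 0. Thus $G^*$ matches every switch.

For any feasible $M$, charge the weights of $c_p$ and $o_p$, when they are in $M$, to $p$. Charge $1/6$ from each candidate in $M$ to each of its ports. What remains is $1/4$ per matched switch and $\pm\Delta$ per candidate.

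Since $c_p$ excludes both $o_p$ and every candidate at $p$, a port receives at most $1/2$. A port counted by $Z(M)$ receives $1/6$. Under $G^*$, every port receives exactly $1/2$ and the candidates leave a remainder of $\Delta|S|$. Under $M$, the candidates leave at most $\Delta|S\cap M|$. Subtracting gives the claim. ∎

### B.3 VALIDITY OF THE ENVIRONMENTS

Number the available edges in tie-breaking order and fix a small $\eta>0$. Replace each reward of edge number $j$ by zero, independently with probability $j\eta$. Move each $\phi_e\in\{0,1\}$ into $(0,1)$ by $\eta^2$.

All transition probabilities are now positive, and the means are $\mu_e(1-j\eta)+O(\eta^2)$. For small $\eta$, greedy therefore scans the edges of positive weight in the prescribed order, without ties.

Condition (A1) holds because $(1-\rho_e)^C\le1/2$. The stationary covariance at lag $t\ge1$ is at most $\phi_e(1-\phi_e)(1-\rho_e)^t$, so the variance per step is at most
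$$\tfrac14+2\phi_e(1-\phi_e)(1-\rho_e)/\rho_e.$$
For noisy agents this is at most $\frac14+\frac{\sigma^2}4$. When $\phi_e$ is within $\eta^2$ of $\{0,1\}$, it is at most $\frac14+2\eta^2C$. So (A2) holds for small $\eta$.

By coupling, the regret of every policy changes by $O(\eta)$ for fixed $m$ and $T$. We may therefore analyze the unperturbed environments and let $\eta\to0$.

We also need the following fact.

**(F)** *The expected total reward of a noisy agent is at most the expected sum of the weights of its played edges.*

Indeed, a play of $e$ in state $\theta$ pays $\theta$ and changes the state by $\rho(\mu_e-\theta)$ in expectation. The expected sum of the terms $\mu_e-\theta$ thus equals the expected final state divided by $\rho$, which is nonnegative.

### B.4 PROOFS OF LEMMA 4 AND PROPOSITION 1

*Lemma 4.* Give each conflict-free set $S$ a probability $\Pi(S)$ proportional to $(2D)^{-|S|}$. Each candidate $f$ lies in $S$ with probability at most $1/(2D)$, since deleting $f$ is injective and multiplies $\Pi$ by $2D$. Hence a given candidate $e$ conflicts with no member of $S$ with probability at least $1/2$.

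For each such pair $(S,e)$, multiply (3) by $\Pi(S)=2D\,\Pi(S\cup\{e\})$, and sum. The right sides total at least $n/4$. The left sides total at most $\sum_S\Pi(S)(\mathbb E_SX+2D\,\mathbb E_SY)$. This proves the first claim.

For the second, draw in advance the outcome of each play of each edge: state kept, redrawn to 0, or redrawn to 1. The event $T_e>N$ is determined by the first $\lfloor N\rfloor$ outcomes of $e$, together with independent randomness that has the same law in both environments. Since $\Delta\le1/4$, the relative entropy of one outcome is
$$2\rho\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\rho\Delta^2\le\frac1{2N}.$$
Pinsker's inequality bounds the total variation distance by $1/2$, which gives (3). ∎

*Proposition 1.* Take $\lfloor m/2\rfloor$ agents and as many shared incentives. Let the candidates form a regular bipartite graph between them, of degree $\max\{1,\lfloor K/2\rfloor\}$. Give each agent a further edge of weight $1/2$ to a private incentive. Put all these edges in one class of capacity $m$.

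There are at most $d$ available edges and $n\ge d/12$ candidates. Candidates conflict when they share an endpoint, so we may take $D=2K$. Give them weight $\frac12+\Delta$ in $S$ and $\frac12-\Delta$ outside $S$. Then greedy gives each agent its best edge.

Suppose that (3) holds for some $N\le s/2$, and that the expected reward is at most the expected weight played. The regret $R$ under $S$ then satisfies $R\ge\Delta N\,\mathbb E_SX$ and $R\ge\Delta T\,\mathbb E_SY/2$. For the set $S$ given by Lemma 4,
$$\frac n4\le\frac R{\Delta N}+\frac{8R}{\Delta s}\le\frac{5R}{\Delta N},\qquad\text{so}\qquad R=\Omega(d\Delta N).$$

We apply this twice. If $s\ge\sigma^2/2$, use noisy agents with $N=s/2$ and $\Delta=\sigma/(8\sqrt N)$. Lemma 4 and (F) give $R^*=\Omega(d\sigma\sqrt s)$.

Next take $\Delta=1/2$, $N=\min\{s,C\}/2$, and $\rho_e=1/C$ for all edges. Edges in $S$ have $\phi_e=1$ and pay the state. All other edges have $\phi_e=0$. Of these, candidates pay zero and private edges pay $\mathrm{Bernoulli}(1/2)$. No edge ever pays more than its weight in expectation.

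The environments for $S$ and $S\cup\{e\}$ can be coupled to agree until the first redraw under $e$. That redraw occurs within $\lfloor N\rfloor$ plays of $e$ with probability at most $N/C\le1/2$. So (3) holds, and $R^*=\Omega(d\min\{s,C\})$.

The second bound also covers the case $s<\sigma^2/2\le C$. Together the two bounds prove the proposition. ∎

### B.5 PROOF OF THEOREM 2

Use the market of Section 3 with $\Delta=\sigma/(8\sqrt N)$, and fix a policy. By Lemma 1 and (2), Lemma 4 applies with $n\ge\bar n/2$ and $D=6bK$. Fix a set $S$ with
$$\mathbb EX+12bK\,\mathbb EY\ge\bar n/8,\tag{4}$$
and let $R$ be the regret under $S$.

Let $U_t$ be the number of unsettled switches in iteration $t$, including unmatched ones. Put
$$g_t=\tfrac13Z(M_t)+\tfrac14U_t+\Delta|S\setminus M_t|.$$
A matched but unsettled switch earns $1/4$ less than its weight. Lemma 3 and (F) therefore give $R\ge\mathbb E\sum_tg_t$. Since $N\le T/2$, it follows that
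$$\mathbb EY\le\frac{2R}{\Delta T}.\tag{5}$$

Say that a gadget *displays* port $p$ if, for each $j$, all switches of register $j$ are in state $p_j$. A play of a candidate is *prepared* if its three ports are displayed at that time.

**Unprepared plays.** An unprepared candidate in $M_t$ uses an undisplayed port $p$, and different candidates in $M_t$ use different ports. If $o_p\notin M_t$, then $p$ is counted by $Z(M_t)$. Otherwise Lemma 2(a) shows that the gadget of $p$ has $u\ge1$ unsettled switches. By Lemma 2(b), that gadget has at most $u+2\le3u$ opening edges in $M_t$. So iteration $t$ has at most $Z(M_t)+3U_t\le12g_t$ unprepared plays. Their expected total is at most $12R$.

**Prepared plays.** A switch changes state only when it is matched and unsettled, and then with probability $1/C$. The expected number of such changes is at most $\mathbb E\sum_tU_t/C\le4R/C$.

Let the *pointer* of a gadget be the port that it displayed most recently. Initially this is $0\cdots0$. Each move of a pointer requires all $b$ switches of some register to have changed state since that pointer last moved, or since the start. Thus the total number $V$ of moves satisfies $\mathbb EV\le4R/(bC)$.

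List the moves chronologically, breaking ties arbitrarily, and cut the list into $1+\lfloor V/k\rfloor$ consecutive groups of at most $k$ moves. Associate with each group the $3k$ pointers at its start and the destinations of its moves. This is a set of at most $4k$ ports. In every iteration, all displayed ports lie in one of these sets. By Lemma 1(b), at most $\Gamma(1+V/k)$ candidates ever have a prepared play.

**Combining the bounds.** Any other candidate counted by $X$ has more than $N$ unprepared plays. Therefore
$$\mathbb EX\le\Gamma+\frac{4\Gamma R}{kbC}+\frac{12R}N.$$
Substitute this and (5) into (4), and use $\Gamma\le\bar n/16$:
$$\frac{\bar n}{16}\le R\left(\frac{4\Gamma}{kbC}+\frac{12}N+\frac{24b}{\Delta s}\right).$$
By (2), $\Gamma/k\le18K/b^2+5\ell$ and $\bar n\ge d/(72\ell)^2$. The theorem follows. ∎

### B.6 PROOF OF THEOREM 1, PARTS 2 AND 3

Put
$$v=\frac{\sigma s}{C^{3/2}},\qquad w=\min\{v^{2/5},\ v^{6/11}K^{-2/11},\ m\}.$$
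We claim that
$$R^*=\Omega\big(d\min\{s,Cw\}/\ell^5\big).\tag{6}$$
If $w\le72\cdot10^4\ell^3$, this follows from Proposition 1.

Otherwise let $\beta=\max\{w,(Kw)^{1/3}\}$, which is at most $m$. Let $b$ be the power of two in $(\beta/(72\ell),\,\beta/(36\ell)]$, and let $N=Cw/2$. Then (1) holds and $N\ge\sigma^2/4$. Also $w^{5/2}\le v\le\sqrt2\,s/C$ and $w\ge2$, so $Cw\le s\le T$. Hence Theorem 2 applies.

The definition of $w$ gives $\beta w^{3/2}\le v$. The four quantities in Theorem 2 therefore satisfy
$$\frac{bC}\ell\ge\frac{Cw}{72\ell^2},\qquad\frac{b^3C}K\ge\frac{Cw}{(72\ell)^3},\qquad N=\frac{Cw}2,\qquad\frac{\sigma s}{b\sqrt N}\ge\frac{Cv}{\beta\sqrt w}\ge Cw.$$
This proves (6). With Proposition 1, we obtain
$$R^*=\Omega\big(d\min\{s,\ C+\sigma\sqrt s+Cw\}/\ell^5\big).$$

The cascade term equals $Cw^*$, where $w^*=\min\{v^{2/5},m\}$. If $v\le1$, then $w^*\le1$. If $v\ge K^{5/4}$, then $w^*=w$. This proves part 2.

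If $v\le K^{1/3}$, then $w^*\le K^{2/15}$. If $v\ge K^{1/3}$, then $v^{2/5}\le K^{2/15}\cdot v^{6/11}K^{-2/11}$, so $w^*\le K^{2/15}w$. This proves part 3. ∎

### B.7 PROOFS OF PROPOSITION 2 AND THEOREM 3

*Proposition 2.* Let $\bar r_e(\theta)$ be the mean reward of $e$ in state $\theta$, and let $f_e=\sum_{t\ge0}(P_e^t\bar r_e-\mu_e)$. By (A1), $|f_e|\le2C$. Moreover, $\mu_e-\bar r_e=P_ef_e-f_e$.

Suppose $e\in M_t$, and let $\theta(t)$ be the state of its agent. Given the past, the current states and $M_t$, the expected shortfall of the reward below $\mu_e$ equals the expectation of $f_e(\theta(t+1))-f_e(\theta(t))$. Over each maximal run of consecutive plays of $e$, these differences telescope to at most $4C$. The total number of runs is $\sum_t|M_t\setminus M_{t-1}|$. ∎

*Theorem 3.* If $\Lambda\ge s$, the trivial bound $mT=ds$ suffices. Assume $\Lambda<s$. There are then $O(\log(2T))$ phases.

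**Estimates.** Whatever the past, a waiting epoch brings each matched agent within distance $1/16$ of stationarity. By (A2) and Chebyshev's inequality, the next measured average of $e\in B_j$ errs by more than $\delta_j$ with conditional probability at most $1/8$. The median therefore errs by more than $\delta_j$ with probability at most $2^L8^{-L/2}\le(mT)^{-2}$.

Take a union bound over agents and starting times. Except with probability $1/(mT)$, every completed estimate of an edge in a block $B_j$ is within $\delta_j$. This is trivially true when $\delta_j\ge1$. The failure event adds at most 1 to $\mathbb E\sum_t(\mu(M^*)-\mu(M_t))$, and our bounds on the number of runs hold on every outcome. So we may assume that all estimates are accurate.

**Elimination.** Fix $M\in\mathcal F$ and list its edges in decreasing order of block index. When the $i$-th edge was covered, at least $i$ edges of $M$ were uncovered. Its block therefore has size at least $i$, and
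$$|\hat\mu(M)-\mu(M)|\le\frac\varepsilon{8H}\sum_{i\le m}\frac1i=\frac\varepsilon8.$$
Hence $M^*$ survives, and every survivor has value at least $\mu(M^*)-\varepsilon/2$. By induction, all members of $\mathcal F$ are within the current $\varepsilon$ of optimal.

**Cost of a phase.** Consecutive matchings $W,W'$ satisfy $|W'\setminus W|\le|W'\setminus M^0|+|M^0\setminus W|$. So a phase starts at most $m+\sum_j|W_j\triangle M^0|$ runs, where the sum is over the explored blocks.

An explored block lasts $N_j=O\big(L(C+H^2\sigma^2k_j^2/\varepsilon^2)\big)$ iterations. In Proposition 2, it costs at most

* $\varepsilon N_j+8mC$ for a cascade, and
* $(\varepsilon+3k_j)N_j+16k_jC$ for an insertion.

Since $\delta_j<1$, we have $\varepsilon<8Hk_j$. With $k_j\le m$, this gives $\varepsilon N_j=O\big(LH^2k_j(C+\sigma^2m/\varepsilon)\big)$. By the rule in Step 2, the block costs
$$O\left(LH^2k_j\left[C+\frac{\sigma^2m}\varepsilon+\min\Big\{\frac{\sigma^2k_j^2}{\varepsilon^2},\frac{mC}{k_j}\Big\}\right]\right).\tag{7}$$

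Each term in the brackets is at most $\Lambda$. Indeed, $\varepsilon>m\Lambda/s$ gives $\sigma^2m/\varepsilon\le\sigma^2s/\Lambda\le\Lambda$. The minimum is at most $mC$. By the inequality $\min\{x,y\}\le x^{1/3}y^{2/3}$, it is also at most
$$(\sigma mC/\varepsilon)^{2/3}\le(\sigma Cs/\Lambda)^{2/3}.$$
Either $\Lambda\ge mC$ or $\Lambda\ge(\sigma Cs)^{2/5}$, and in both cases the minimum is at most $\Lambda$.

The blocks are disjoint, so $\sum_jk_j\le d$. Summing (7) and adding $4mC\le4d\Lambda$ shows that a phase costs $O(LH^2d\Lambda)$.

**Total.** The final matching is played with $\varepsilon\le m\Lambda/s$, and costs at most $\varepsilon T+4mC\le5d\Lambda$. Summing over the phases gives regret $O(LH^2\log(2T)\,d\Lambda)=O(\Phi\log^4(2mT))$. ∎
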